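# Worst-Case Enrichment of a Sign-Split Bundle: Nearly Linear in the Plane, Quadratic from Dimension Three On

Claude

*Autonomous unpublished manuscript*

**Abstract:** The bundle enrichment method for difference of convex (DC) programming distributes its cuts according to the signs of the linearization errors. These signs make sense for any locally Lipschitz function. They also decide whether its linearizations can be pieced together into a continuous model that reproduces the function values at the bundle points. We ask how many linearizations must be added, in the worst case, to a bundle of $m$ points in $\mathbb R^n$ before such a model exists. The answer is exactly $m-1$ for $n=1$ and exactly $\lfloor m^2/4\rfloor$ for every $n\ge3$. For $n=2$ it lies between $2m-4$ and $O(m\log\log m)$. All lower bounds are attained by DC functions. The planar bound follows from a sparsification theorem: a continuous piecewise affine function of two variables can be matched at any $m$ points by a continuous function that uses only $O(m\log\log m)$ of its affine pieces. Given an exact search on segments, we also construct the model with at most $m-1$, $O(m\log m\log\log m)$ and $\lfloor m^2/4\rfloor$ searches for $n=1$, $n=2$ and $n\ge3$, respectively.

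**Keywords:** DC optimization; bundle method; cutting plane; linearization error; lattice representation; quasi-planar graph

## 1. Introduction

Bundle methods replace an objective function by a piecewise affine model assembled from its linearizations, or *cuts*. For a convex function, the maximum of the cuts taken at $m$ points is exact at all of them [1]. Thus, one cut per point gives a model that never contradicts an observed function value. Without convexity, a cut may pass above the graph, and this property is lost.

Three ways of dealing with such cuts are relevant here.

- The first modifies the cuts, by shifting them down [2] or by shifting and tilting them [3]. The model stays convex, so in general it cannot interpolate.
- The second uses a DC decomposition $f=f_1-f_2$ and subtracts the cutting-plane models of the components [4,5]. If both cuts are kept at every point, the model interpolates.
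- The third sorts the cuts by the sign of their linearization errors [6]. The bundle enrichment method (BEM-DC) of Gaudioso, Taheri, Bagirov and Karmitsa [7] combines this idea with the previous one. A point with a negative error supplies a cut of $f_1$, and a point with a positive error supplies a cut of $f_2$. A temporary bundle of auxiliary cuts repairs the model when necessary.

The BEM-DC model need not interpolate. If $f_2=0$ and $f_1$ is strictly convex, then, before enrichment, it is just the current linearization. Its sign rule, however, depends only on the linearizations of $f$ itself. Applied at all bundle points simultaneously, the rule defines a model that needs no decomposition, and this model interpolates whenever any continuous selection of the available cuts does. This leads to our question: *how much enrichment is needed before it interpolates?*

Let $E_n(m)$ be the worst-case number of additional cuts for a locally Lipschitz function on $\mathbb R^n$ and a bundle of $m\geq3$ points. Interpolation is required at the original points only. We prove that

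$$E_1(m)=m-1,\qquad 2m-4\le E_2(m)\le Cm\ln\ln m,\qquad E_n(m)=\lfloor m^2/4\rfloor\quad(n\ge3), \tag{1}$$

where $C$ is an absolute constant. The main work is the planar upper bound.

The model and its interpolation criterion are not new. The model has the lattice form of piecewise affine functions [8,9], and the criterion is essentially Ovchinnikov's lemma [9, Lemma 4.1]. The closest work is that of Xu, Lou, De Schutter and Xiong [10]. They build such models from samples of a piecewise affine control law and repair each inconsistent pair of samples by searching the segment between them. In our setting, this approach gives the bound $m(m-1)/2$. We know of no earlier lower bound for this problem, and of no bound that depends on the dimension. The counts of cuts in [11] address a different question, the approximation of a convex DC component to a given accuracy.

On the combinatorial side, $\lfloor m^2/4\rfloor$ is known as the extremal size of inclusion-minimal completely separating set systems for large $m$ [12]. Our general upper bound adapts the usual induction for Mantel's theorem. The planar proof uses a theorem of Ackerman [13] and random sampling in the manner of Clarkson and Shor [14].

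Section 2 fixes the notation. Section 3 describes the model, and Section 4 gives the enrichment algorithm. Upper bounds are proved in Section 5 and lower bounds in Section 6. Section 7 concludes the paper.

## 2. Notations and Background

Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz, and let $\partial f(z)$ be its Clarke subdifferential. We use the identity [15]

$$f^\circ(z;d):=\limsup_{x\to z,\ s\downarrow0}\frac{f(x+sd)-f(x)}{s}=\max_{\xi\in\partial f(z)}\langle\xi,d\rangle. \tag{2}$$

A *cut* of $f$ rooted at $z$ is a function $\ell(x)=f(z)+\langle\xi,x-z\rangle$ with $\xi\in\partial f(z)$. A *bundle* consists of distinct points $x_1,\dots,x_m$ and one cut $\ell_k$ rooted at each $x_k$. Our upper bounds use only the equality $\ell_k(x_k)=f(x_k)$ for these initial cuts. They therefore also apply when the initial slopes are differences of subgradients of DC components, as in [7].

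Let $\mathcal L=\{\ell_j:j\in J\}$ be a finite family of affine functions. A *model built from* $\mathcal L$ is a continuous function $M:\mathbb R^n\to\mathbb R$ such that $M(x)\in\{\ell_j(x):j\in J\}$ for every $x$. Along a line, distinct restrictions of the $\ell_j$ meet at finitely many points. Hence $M$ is piecewise affine on every line, with pieces from $\mathcal L$. The model *interpolates* if $M(x_k)=f(x_k)$ for $k=1,\dots,m$.

We define $E_n(m)$ as the least $N$ with the following property: for every locally Lipschitz $f$ on $\mathbb R^n$ and every bundle of $m$ points, an interpolating model can be built from $\ell_1,\dots,\ell_m$ and at most $N$ further cuts of $f$. The further cuts may be rooted anywhere.

We need the following special case of a result of Ackerman [13].

**Theorem A.** *A simple graph on $v$ vertices, drawn in the plane with straight edges and vertices in general position, has at most $36v$ edges if no four edges pairwise cross.*

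## 3. The Sign Model Function

Let $\alpha_j^k=f(x_k)-\ell_j(x_k)$ be the linearization error of $\ell_j$ at $x_k$. Following [7], put

$$J_1^k=\{j\in J:\alpha_j^k\le0\},\qquad J_2^k=\{j\in J:\alpha_j^k\ge0\}.$$

With the convention $\max\emptyset=-\infty$, the *sign model* is

$$M_{\mathcal L}(x)=\min_{1\le k\le m}\ \max_{j\in J_2^k}\ell_j(x). \tag{3}$$

We say that an affine function $\ell$ *serves* the ordered pair $(k,i)$ if

$$\ell(x_k)\le f(x_k)\quad\text{and}\quad \ell(x_i)\ge f(x_i). \tag{4}$$

Thus, $\ell_j$ serves $(k,i)$ exactly when $j\in J_2^k\cap J_1^i$. A family is *complete* if each of the $m^2$ ordered pairs is served by one of its members.

**Proposition 1** (cf. [9,10])**.** *The following statements are equivalent:*

*(a) some model built from $\mathcal L$ interpolates;*

*(b) $\mathcal L$ is complete;*

*(c) $M_{\mathcal L}$ is an interpolating model.*

**Proof.** Let $M$ interpolate, and fix $k\ne i$. On $[0,1]$, consider the piecewise affine function

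$$\psi(t)=M\big((1-t)x_k+tx_i\big)-(1-t)f(x_k)-tf(x_i),$$

which vanishes at both endpoints. If $\psi\ge0$ immediately after $0$, take a member $\ell\in\mathcal L$ active there. Otherwise, take one active immediately before the first positive zero of $\psi$. In both cases, the difference between $\ell$ and the chord is nondecreasing in $t$ and vanishes somewhere in $[0,1]$. This gives (4). The pair $(k,k)$ is served by a member active at $x_k$, so (a) implies (b).

Under (b), every maximum in (3) is at least $f(x_i)$ at $x_i$, and the $i$-th maximum is at most $f(x_i)$ there. This proves (c), which clearly implies (a). □

**Remark 1.** The global minimization of (3) plus a proximity term amounts to $m$ convex quadratic problems, as for the full DC model. For a complete family, one can keep only $m$ cuts in the $k$-th maximum, one for each pair $(k,i)$, without losing interpolation.

**Remark 2.** One of $\ell_k,\ell_i$ serves $(k,i)$ unless $\alpha_k^i>0>\alpha_i^k$. Hence convex functions, concave functions and all quadratic functions need no enrichment. For convex $f$, formula (3) is the classical cutting-plane model.

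The next mean value property shows that every pair can be served.

**Lemma 1.** *For $k\ne i$, some cut of $f$ rooted on the segment $[x_k,x_i]$ serves $(k,i)$.*

**Proof.** Put $d=x_i-x_k$, $\Delta=f(x_i)-f(x_k)$ and $\psi(t)=f(x_k+td)-f(x_k)-t\Delta$. Suppose that $f^\circ(x_k+td;d)<\Delta$ at every zero $t\in[0,1]$ of $\psi$. By (2), $\psi$ is strictly decreasing near each of these zeros. It is then negative immediately after $0$ and positive immediately before its first positive zero, which is impossible.

Thus, there are a zero $t\in[0,1]$ and a vector $\xi\in\partial f(x_k+td)$ with $\langle\xi,d\rangle\ge\Delta$. The corresponding cut satisfies (4). □

## 4. The Proposed Enrichment Algorithm

A *segment search* for $(k,i)$ returns any cut as in Lemma 1. We count each search as one operation. Our bounds hold whichever cut is returned.

**Algorithm 1: Enrichment of a sign-split bundle.**

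```
Require: A bundle of m points and a selection rule.
Ensure:  An interpolating sign model.
  Step 0. Let L consist of the m initial cuts.
  Step 1. (Stopping test) Let U be the set of ordered pairs served by no
          member of L. If U is empty, return the model (3) and STOP.
  Step 2. (Selection) Choose a pair in U by the selection rule.
  Step 3. (Enrichment) Run a segment search for this pair, add the
          resulting cut to L, and go to Step 1.
```

Write $k\prec i$ if $(k,i)\in U$. This means that every $\ell\in\mathcal L$ with $\ell(x_k)\le f(x_k)$ satisfies $\ell(x_i)<f(x_i)$. The relation is therefore transitive, and the initial cuts make it irreflexive. Thus, $\prec$ is a strict partial order, which loses relations as the algorithm proceeds. We use three selection rules.

- **General rule** (any $n$). Work in rounds. Start a round with a pair $k\prec i$ in which $k$ is minimal and $i$ is maximal. Then select pairs of $U$ containing $k$ or $i$ until none is left.
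- **Line rule** ($n=1$). Select a pair of $U$ whose points are neighbors on the line.
- **Planar rule** ($n=2$). Select a pair $e\in U$ with the largest *guaranteed gain*
$$\gamma(e)=\min_{\ell}\big|\{e'\in U:\ \ell\text{ serves }e'\}\big|, \tag{5}$$
where $\ell$ ranges over all affine functions serving $e$.

The gains (5) require no new information about $f$. They can be computed by enumerating the $O(m^3)$ faces of the arrangement of the planes $\ell(x_k)=f(x_k)$ in the three-dimensional space of affine functions.

**Remark 3.** If $f$ is continuously differentiable, a search for a pair in $U$ takes finitely many evaluations. Indeed, in the notation of Lemma 1, $\psi'(0)<0$ and $\psi'(1)<0$. Hence $\psi$ has a zero $t_0\in(0,1)$ with $\psi>0$ on $(t_0,1)$. The derivative of $\psi(t)/t$ is positive on some open subinterval of $(t_0,1)$. There $t\psi'(t)>\psi(t)>0$, so the cut rooted at $x_k+td$ serves the pair. Dyadic sampling eventually reaches this subinterval. We claim no uniform bound on the number of evaluations.

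## 5. Termination Property of the Algorithm

### 5.1. Arbitrary Dimension and the Line

**Theorem 1.** *With the general rule, Algorithm 1 stops after at most $\lfloor m^2/4\rfloor$ searches. For $n=1$, the line rule is well defined, and with it the algorithm stops after at most $m-1$ searches.*

**Proof.** Consider a round that starts with $k\prec i$. By minimality and maximality, the only possible relations between another index $j$ and $\{k,i\}$ are $k\prec j$ and $j\prec i$. The first cut $\ell$ of the round serves $(k,j)$ if $\ell(x_j)\ge f(x_j)$, and it serves $(j,i)$ otherwise. Hence each $j$ costs at most one further search in this round. Afterwards, $k$ and $i$ occur in no pair of $U$. The total number of searches is at most

$$(m-1)+(m-3)+\cdots=\lfloor m^2/4\rfloor,$$

where the sum runs over the positive terms.

Now let $n=1$ and $x_1<\dots<x_m$. Suppose that all pairs of neighbors are served in both orders. Proposition 1, applied to two points, gives for each $k$ a model that is exact at $x_k$ and $x_{k+1}$. Paste these models over the intervals $[x_k,x_{k+1}]$, and use $\ell_1$ and $\ell_m$ outside $[x_1,x_m]$. The result interpolates, so $U=\emptyset$ by Proposition 1. Thus, the rule is well defined. Since $\prec$ is asymmetric, each of the $m-1$ pairs of neighbors needs at most one search. □

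### 5.2. The Plane

Let $n=2$, and let $\mathcal L$ be any finite complete family of affine functions. We replace each point of the graph by two points in $\mathbb R^3$,

$$a_k=(x_k,f(x_k)+\eta),\qquad b_k=(x_k,f(x_k)-\eta).$$

For small $\eta>0$, none of these points lies on the graph of a member of $\mathcal L$. Moreover, $\ell\in\mathcal L$ serves $(k,i)$ if and only if $a_k$ lies above its graph and $b_i$ lies below it. These conditions are open. We may therefore perturb the $2m$ points so that their projections to $\mathbb R^2$ are distinct and in general position.

Put $A=\{a_1,\dots,a_m\}$ and $B=\{b_1,\dots,b_m\}$, and identify $(k,i)$ with the segment $a_kb_i$. Let $R_\ell\subseteq A\times B$ be the set of pairs served by $\ell$ and by no other member of $\mathcal L$. The sets $R_\ell$ are pairwise disjoint.

**Lemma 2.** *For all $A'\subseteq A$ and $B'\subseteq B$, at most $36(|A'|+|B'|)$ members $\ell\in\mathcal L$ satisfy $|R_\ell\cap(A'\times B')|=1$.*

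**Proof.** For each such $\ell$, take the unique pair in $R_\ell\cap(A'\times B')$ as an edge. This gives a simple graph on $A'\cup B'$. Denote by $\ell_e$ the function belonging to the edge $e$. Distinct edges have distinct functions. We draw the graph by projecting its segments to $\mathbb R^2$.

Suppose that the projections of $e=ab$ and $e'=a'b'$ cross, so that the four endpoints are distinct. Suppose also that $e$ passes *over* $e'$, meaning that $e$ is at least as high as $e'$ at the crossing. We claim that

$$e'\text{ lies strictly above the graph of }\ell_e,\qquad e\text{ lies strictly below the graph of }\ell_{e'}. \tag{6}$$

Let $\ell\in\mathcal L$ serve $a'b$, so that $a'$ is above its graph and $b$ is below it. If $\ell$ served neither $e$ nor $e'$, then $a$ would be below the graph and $b'$ above it. All of $e$ would then be below the graph and all of $e'$ above it, although $e$ passes over $e'$. Hence $\ell\in\{\ell_e,\ell_{e'}\}$.

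By completeness, at least one of these two functions serves $a'b$. If only $\ell_e$ did, then $a'b$ would be a second element of $R_{\ell_e}\cap(A'\times B')$. The same applies to $\ell_{e'}$. Thus, both serve $a'b$.

In particular, $a'$ is above the graph of $\ell_e$. Since $\ell_e$ does not serve $e'$, so is $b'$. Likewise, $b$ is below the graph of $\ell_{e'}$, and so is $a$, because $\ell_{e'}$ does not serve $e$. This proves (6).

Now suppose that four edges pairwise cross. Orient each pair of them from the upper edge to the lower one, breaking ties arbitrarily. Every tournament on four vertices contains a transitive triple. So there are edges such that $e_1$ passes over $e_2$ and $e_3$, and $e_2$ passes over $e_3$. By (6), $e_1$ is strictly below the graph of $\ell_{e_2}$, while $e_3$ is strictly above it. This contradicts the fact that $e_1$ passes over $e_3$. The lemma follows from Theorem A. □

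Lemma 2 counts only those sets $R_\ell$ that are reduced to a single pair. The next, purely combinatorial, lemma converts this into a bound on the number of all nonempty sets.

**Lemma 3.** *Let $A,B$ be finite sets with $v=|A|+|B|\ge3$, and let $\mathcal R$ be a family of pairwise disjoint nonempty subsets of $A\times B$. Suppose that, for a positive integer $c$,*

$$\big|\{R\in\mathcal R:|R\cap(A'\times B')|=1\}\big|\le c(|A'|+|B'|) \tag{7}$$

*for all $A'\subseteq A$ and $B'\subseteq B$. Then $|\mathcal R|\le C(c)\,v\ln\ln v$, where $C(c)$ depends only on $c$.*

**Proof.** We may assume that $\mathcal R\ne\emptyset$.

*Reduction to blocks.* Let $N(A',B')$ be the number of members of $\mathcal R$ that meet $A'\times B'$. Choose $A_0,B_0$, not both empty, maximizing

$$D=\frac{N(A_0,B_0)}{|A_0|+|B_0|}.$$

Then $|\mathcal R|\le Dv$, and both sets are nonempty. By symmetry, assume that $|A_0|\le|B_0|=:q$.

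By maximality, deleting any $b\in B_0$ decreases $N(A_0,B_0)$ by at least $D$. Thus, at least $D$ members $R$ satisfy $R\cap(A_0\times B_0)=S\times\{b\}$ with $S\ne\emptyset$. Call these sets $S$ the *blocks* of $b$. The blocks of a fixed $b$ are pairwise disjoint. It suffices to find some $b$ with $O(\ln\ln v)$ blocks.

For a real number $\kappa\ge1$, let $A'$ contain each element of $A_0$ independently with probability $1/(2\kappa)$. Call a block *isolated* if it has exactly one element in $A'$. A block of size $s\le\kappa$ is isolated with probability

$$\frac{s}{2\kappa}\Big(1-\frac1{2\kappa}\Big)^{s-1}\ge\frac{s}{4\kappa}. \tag{8}$$

*Small blocks.* By (7) with $B'=B_0$, at most $2cq$ blocks are isolated, counted over all $b\in B_0$. Taking expectations and using (8), we see that at most $16cq$ blocks have size in $(\kappa/2,\kappa]$. Put $r=2c$ and $\kappa_0=2^{8r}$. Summing over $\kappa=1,2,4,\dots,\kappa_0$ shows that at most $16c(8r+1)q$ blocks have size at most $\kappa_0$.

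*Large blocks.* For $j\ge1$, define $\kappa_j$ by $\kappa_j^{\,1-1/(2r)}=\kappa_{j-1}$. Then $\kappa_j/\kappa_{j-1}=\kappa_j^{1/(2r)}\ge16$. Let $H_j$ be the set of $b\in B_0$ that have at least $r$ blocks of size in $(\kappa_{j-1},\kappa_j]$. Fix $r$ such blocks for each $b\in H_j$.

Sample with $\kappa=\kappa_j$, and let $B'$ consist of those $b\in H_j$ whose $r$ fixed blocks are all isolated. Disjoint blocks are isolated independently, so (8) gives

$$\mathbb E|B'|\ge\Big(\tfrac14\kappa_j^{-1/(2r)}\Big)^r|H_j|=4^{-r}\kappa_j^{-1/2}|H_j|.$$

On the other hand, (7) gives $2c|B'|\le c(|A'|+|B'|)$, that is, $|B'|\le|A'|$ for every sample. Since $\mathbb E|A'|\le q/(2\kappa_j)$ and $\kappa_j^{1/2}\ge4^{2r+j}$, we obtain

$$|H_j|\le\tfrac12\,4^r\kappa_j^{-1/2}q\le\tfrac12\,4^{-j}q.$$

Consequently, at least $q/2$ elements of $B_0$ belong to no $H_j$.

*Conclusion.* One of these elements has at most $32c(8r+1)$ blocks of size at most $\kappa_0$. It has fewer than $r$ blocks of size in each interval $(\kappa_{j-1},\kappa_j]$. Since $\ln\kappa_j\ge e^{j/(2r)}$, we have $\kappa_T\ge v$ for $T=\lceil2r\ln\ln v\rceil$. Therefore, $D\le32c(8r+1)+rT$. □

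**Theorem 2.** *There is an absolute constant $C$ such that, for $n=2$ and $m\ge3$, every finite complete family of affine functions has a complete subfamily with at most $Cm\ln\ln m$ members.*

**Proof.** Pass to an inclusion-minimal complete subfamily, and define the sets $R_\ell$ with respect to it. By minimality, they are all nonempty. By Lemma 2, they satisfy (7) with $c=36$. Apply Lemma 3 with $v=2m$. □

**Corollary 1.** *Let $f$ be a continuous piecewise affine function on $\mathbb R^2$ with finitely many pieces. For any $m\ge3$ points, some model built from at most $Cm\ln\ln m$ of its affine pieces agrees with $f$ at these points.*

**Proof.** The function $f$ is an interpolating model built from its own pieces. By Proposition 1, they form a complete family. Apply Theorem 2 and then Proposition 1 again. □

Theorem 2 prunes a family that is already known. It also allows us to avoid generating a large family in the first place.

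**Theorem 3.** *For $n=2$ and $m\ge3$, Algorithm 1 with the planar rule stops after $O(m\ln m\,\ln\ln m)$ searches.*

**Proof.** Put $N=Cm\ln\ln m$. At a given iteration, choose for each $e\in U$ an affine function $\ell^e$ attaining the minimum in (5). Together with the current cuts, these functions form a complete family. By Theorem 2, it has a complete subfamily of size at most $N$. Some member of this subfamily serves at least $|U|/N$ pairs of $U$. The current cuts serve none, so this member is some $\ell^e$, and $\gamma(e)\ge|U|/N$.

The search for the selected pair therefore removes at least $|U|/N$ pairs, whichever cut it returns. After $t$ searches, $|U|\le m^2\exp(-t/N)$, which is less than one for $t>2N\ln m$. □

## 6. Worst-Case Problems

### 6.1. Dimensions One and Two

**Proposition 2.** *For $m\ge3$, we have $E_1(m)\ge m-1$ and $E_2(m)\ge2m-4$. Both bounds are attained by DC functions.*

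**Proof.** For $n=1$, take $f(x)=\cos\pi x$ and $x_k=k$. This function is DC because its second derivative is bounded. Order each pair of neighbors from the point with value $-1$ to the point with value $1$. An affine function serving this pair has a unique zero, located strictly between the two points. It therefore serves no other pair of this kind. The initial cuts are the constants $\pm1$ and serve none.

For $n=2$, put $p_\pm=(\pm1,0)$ and

$$f(x)=\min_{\pm}\|x-p_\pm\|=\|x-p_+\|+\|x-p_-\|-\max_\pm\|x-p_\pm\|.$$

Take the points $p_+,p_-$ and $z_j=(0,j)$ for $1\le j\le m-2$. Choose the subgradient $0$ at $p_\pm$, and the average of the two limiting gradients at each $z_j$. These vectors have norm less than one.

Every cut of $f$ has a gradient of norm at most one, and $f(z_j)-f(p_\pm)=\|z_j-p_\pm\|$. Hence a cut serving $(p_\pm,z_j)$ must have the unit gradient $(z_j-p_\pm)/\|z_j-p_\pm\|$. These $2(m-2)$ vectors are distinct. □

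### 6.2. Dimension Three and Higher

We place the points on two skew lines, a familiar source of quadratic examples in discrete geometry. The resulting bound also covers shifted and aggregated cuts.

**Theorem 4.** *For every $n\ge3$ and $m\ge4$, there are real-analytic convex functions $f_1,f_2$ on $\mathbb R^n$ and a bundle of $m$ points for $f=f_1-f_2$ with the following property. Let a model $M$ be built from the initial cuts and $N$ further affine functions whose gradients lie in $\operatorname{conv}\nabla f(\mathbb R^n)$. If $|M-f|\le1/16$ at the bundle points, then $N\ge\lfloor m^2/4\rfloor$.*

**Proof.** It suffices to treat $n=3$, since further variables can be ignored. Put $p=\lfloor m/2\rfloor$ and $q=\lceil m/2\rceil$. For $x=(u,v,w)$ and integers $1\le s\le p$, $1\le t\le q$, define

$$\varphi_t(x)=2tw-t^2u,\qquad \chi_s(x)=2sv-s^2(1-u).$$

With $\tau=1/(16\ln m)$, let

$$f_1=\tau\ln\sum_t e^{\varphi_t/\tau},\qquad f_2=\tau\ln\sum_s e^{\chi_s/\tau},\qquad F=\max_t\varphi_t-\max_s\chi_s.$$

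Then $|f-F|\le\tau\ln m=1/16$. The bundle points are $y_s=(0,s,0)$ and $z_t=(1,0,t)$. We have

$$\varphi_t(y_s)=\chi_s(z_t)=0,\qquad \chi_{s'}(y_s)=s^2-(s-s')^2,\qquad \varphi_{t'}(z_t)=t^2-(t-t')^2.$$

Thus, $F(y_s)=-s^2$ and $F(z_t)=t^2$.

Every gradient of $f$ is a convex combination of the vectors

$$g_{st}=\nabla\varphi_t-\nabla\chi_s=(-s^2-t^2,\,-2s,\,2t).$$

Its coefficients are the products of the normalized exponential weights in $f_1$ and $f_2$. At $y_s$ the weights in $f_1$ all equal $1/q$, and at $z_t$ the weights in $f_2$ all equal $1/p$. So the gradient of each initial cut has a representation with all coefficients at most $1/2$.

Fix these representations. For each further affine function, fix any convex representation $g=\sum\lambda_{s't'}g_{s't'}$ of its gradient. Since $z_t-y_s=(1,-s,t)$, each of the fixed representations satisfies

$$s^2+t^2-\langle g,z_t-y_s\rangle=\sum_{s',t'}\lambda_{s't'}\big[(s-s')^2+(t-t')^2\big]\ge1-\lambda_{st}. \tag{9}$$

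By assumption, $M(z_t)-M(y_s)\ge s^2+t^2-1/4$. Some affine piece of $M$ on $[y_s,z_t]$ has at least the average slope along this segment. By (9), this piece has $\lambda_{st}\ge3/4$. It is not an initial cut, and it cannot have this property for a second pair $(s,t)$. Hence $N\ge pq=\lfloor m^2/4\rfloor$. □

**Remark 4.** The polyhedral function $F$ shows how much a decomposition can save. The function $\varphi_t$ is a cut of its first component at $z_t$, and $\chi_s$ is a cut of its second component at $y_s$. Thus, one suitably chosen component cut per point reproduces $F$ everywhere. By (9), a model built from cuts of $F$ itself needs at least $\lfloor m^2/4\rfloor$ of them merely to interpolate.

We can now collect the results.

**Theorem 5.** *The bounds (1) hold for all $m\ge3$. They remain valid if the definition of $E_n(m)$ is restricted to DC functions.*

**Proof.** Theorem 1 and Proposition 1 give the upper bounds for $n=1$ and $n\ge3$. For $n=2$, apply Theorem 2 to the complete family produced by Theorem 1. Proposition 2 and Theorem 4 give the lower bounds, except when $n\ge3$ and $m=3$. In that case $\lfloor m^2/4\rfloor=m-1$, and the one-dimensional example applies after adding unused variables. □

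## 7. Conclusions

The sign sets of BEM-DC decide whether the cuts of a nonconvex function admit a continuous interpolating model. The worst-case enrichment needed to reach such a model is linear on the line, nearly linear in the plane, and exactly $\lfloor m^2/4\rfloor$ from dimension three on. For $n\ne2$, Algorithm 1 is worst-case optimal in the number of segment searches. For $n\ge3$, shifting or aggregating cuts does not reduce the count. The lower bound does not apply to cuts tilted outside the convex hull of the gradients.

These results concern the construction of models, and we make no claim about the speed of a minimization method based on them. Two questions remain open. We have not removed the factor $\ln\ln m$ in the plane, and we conjecture that $E_2(m)=O(m)$. We also do not know whether, for smooth functions of at least two variables, a finite enrichment can always be chosen so that the model interpolates at the roots of the added cuts as well.
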